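\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{coro}[thm]{Corollary}
\title{THE ORDER OF RELAXATION OF AN INTEGRAL FUNCTIONAL.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The subject of this article is the number of times the sequential strong-weak relaxation must be applied to a noncoercive functional $I_f(x,y)=\int f(\omega,x,y)\,d\mu$ before it becomes sequentially lower semicontinuous. We call this ordinal the order of $I_f$. Suppose that $y$ is $\R^d$-valued, $f$ is a Carath\'eodory integrand, and the envelope of $I_f$ is not identically $-\infty$. We prove, with no sign or growth condition, that the largest possible order is $d+2$ for $d\geq2$, and $2$ for $d=1$. These values are attained by real analytic integrands. Both the continuity and the finite dimension matter. Every countable ordinal is the order of a functional with a finite lower semicontinuous integrand on $\R\times\R$, and also of a functional with a continuous integrand on $\R\times F$, for any infinite dimensional separable reflexive space $F$.
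\end{abstract}

\section{Introduction}
In optimal control and in the calculus of variations one meets functionals
$$I_f(x,y)=\int_\Omega f(\omega,x(\omega),y(\omega))\,d\mu(\omega)$$
along sequences whose first component converges strongly and whose second component converges weakly. Their sequential lower semicontinuity was characterized by A. D. Ioffe \cite{Io}. When it fails, $I_f$ is replaced by its sequential relaxation
$$RI_f(x,y)=\inf\{\liminf_n I_f(x_n,y_n):\ x_n\to x,\ y_n\rightharpoonup y\}.$$
Under the usual coercivity assumptions $RI_f$ is sequentially lower semicontinuous. In general it is not, and the sequentially lower semicontinuous envelope is reached by iterating $R$ transfinitely, see G. Buttazzo \cite{Bu} Chapter 1. For non negative integrands in finite dimension, the functional obtained at the end of this process is known: see \cite{Bu} Chapter 2, and I. Fonseca and G. Leoni \cite{FL} Theorem 7.13. Our question is about the length of the process.

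The question comes from the article \cite{Gi} of E. Giner. Theorem 7.1 of \cite{Gi} bounds $RI_f$ from below by an integral functional whose integrand is obtained by first closing $f$ in both variables and then convexifying it in the second one. Example 7.4 of \cite{Gi} shows that the second operation can destroy the effect of the first; this phenomenon had been observed by P. Marcellini and C. Sbordone \cite{MS}. So the underestimate can be applied again and may give a smaller functional. {\it How many times can this happen?} The example of \cite{Gi} needs two steps. When there is no strong variable, the results of P. Mehlitz and G. Wachsmuth \cite{MW} on decomposable sets also lead to two steps. We know of no earlier general bound, and of no earlier example needing three steps.

Section 2 defines the order of a functional. In Section 3 the iterates $R^kI_f$ are bounded from below by means of \cite{Gi}, and from above by means of the integrands
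$$g_0=\cl f,\qquad g_{k+1}=\cl\co g_k .$$
Section 4 is geometric. Its main result, Theorem \ref{cone}, says that if closure and convexification still enlarge a family of convex cones at the step $k$, then the cones concerned share a $k$-dimensional subspace. In Section 5 we deduce that for $\R^d$-valued $y$ the envelope of $I_f$ is
$$R^{d+2}I_f=I_{g_{d+1}}$$
(Theorem \ref{main}). Apart from the properness of the envelope, the only assumption is a local bound from above, which every Carath\'eodory integrand satisfies. Section 6 shows that $d+2$ cannot be lowered, except for Carath\'eodory integrands with $d=1$, where the exact bound is $2$. In Section 7 we drop either the local bound or the finite dimension, and obtain every countable ordinal (Theorem \ref{trans}).

The geometric part has predecessors in other subjects. By polarity, our operation on cones is the derived mapping of A. L. Brown \cite{Br}, who showed that for convex values it stabilizes after a number of steps essentially equal to the dimension. Stabilization by a count of dimensions goes back to G. Glaeser \cite{Gl}; see also \cite{BMP}, \cite{KZ} and, for convex fibres, \cite{JLO} Lemma 3.1. Thus the mere fact that our cones stabilize is not new. The exact count rests on the more precise alternative of Theorem \ref{cone}, which we prove directly. The use of well-founded trees to produce long chains of sequential closures is classical in Banach space theory, see \cite{Os}.

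\section{Preliminaries}
Throughout, $(\Omega,\mathbb{T},\mu)$ is a complete atomless probability space, $E$ is a separable Banach space and $F\neq\{0\}$ is a separable reflexive Banach space. On $E\times F$ we set $|(e,v)|=\|e\|+\|v\|$. We fix one of the following choices for $\mathcal X$ and one for $\mathcal Y$; the results are the same for all of them.

The space $\mathcal X$ is either $L_q(\Omega,E)$, $1\leq q<\infty$, with the norm convergence, or $L_0(\Omega,E)$ with the convergence in measure. The space $\mathcal Y$ is either $L_p(\Omega,F)$, $1\leq p\leq\infty$, with the weak convergence (weak star if $p=\infty$), or $L_1(\Omega,F)$ with the Biting convergence. The latter means that $y_n1_{\Omega_k}\to y1_{\Omega_k}$ weakly in $L_1(\Omega,F)$ for each $k$, where $(\Omega_k)_k$ is some increasing sequence of measurable sets with $\mu(\Omega_k)\to1$. We put $\Z=\mathcal X\times\mathcal Y$, and $z_n\to z$ means that both components converge.

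\begin{Def} For $J:\Z\to\overline{\R}$ let $RJ(z)=\inf\{\liminf_nJ(z_n):z_n\to z\}$, and
$$R^0J=J,\qquad R^{\alpha+1}J=R(R^\alpha J),\qquad R^\gamma J=\inf_{\alpha<\gamma}R^\alpha J\quad(\gamma\mbox{ a limit ordinal}).$$
The order of $J$, denoted by $\ord J$, is the least ordinal $\alpha$ with $R^{\alpha+1}J=R^\alpha J$. For this ordinal we write $\Lambda J=R^\alpha J$.
\end{Def}
A sequentially lower semicontinuous minorant of $J$ lies below every $R^\alpha J$. Hence $\Lambda J$ is the greatest such minorant.

\begin{rem}\label{count} If $L_1(\Omega,\R)$ is separable and $p<\infty$, every functional has countable order.
\end{rem}
Indeed, the strong topology of $\Z$ is then separable and metrizable. The lower semicontinuous envelope $J_\alpha$ of $R^\alpha J$ for this topology satisfies $R^{\alpha+1}J\leq J_\alpha\leq R^\alpha J$. The epigraphs of the $J_\alpha$ are increasing closed subsets of a second countable space. So $J_{\alpha+2}=J_\alpha$ for some countable $\alpha$, and then $R^{\alpha+2}J=R^{\alpha+1}J$.\\

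An integrand is a function $h:\Omega\times E\times F\to\overline{\R}$, and $h_\omega=h(\omega,.,.)$. It is {\it measurable} if it is $\mathbb{T}\otimes\mathcal B(E\times F)$-measurable. A measurable integrand is {\it normal} if each $h_\omega$ is lower semicontinuous, and {\it Carath\'eodory} if each $h_\omega$ is finite and continuous. A function on $E\times F$ is regarded as an integrand independent of $\omega$. We write $h(z)$ for $\omega\mapsto h_\omega(z(\omega))$ and use the upper integral:
$$I_h(z)=\inf\Big\{\int_\Omega u\,d\mu:\ u\in L_1(\Omega,\R),\ u\geq h(z)\ \mbox{a.e.}\Big\}.$$

The integrand $\cl h$ is given by the lower semicontinuous envelopes of the $h_\omega$ for the norm of $E\times F$. The integrand $\co h$ is the convex hull in the last variable:
$$\co h(\omega,e,v)=\inf\{r:\ (v,r)\in\co\epi h(\omega,e,.)\}.$$
For $h\geq0$ we also set
$$\tilde h(\omega,e,v)=\inf\{\liminf_nh(\omega,e_n,v_n):e_n\to e,\ v_n\rightharpoonup v\},\qquad Sh(\omega,e,.)=\tilde h(\omega,e,.)^{**}.$$
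To an integrand $f$ we attach two decreasing families, the second one only when $f\geq0$:
$$g_0=\cl f,\quad g_{k+1}=\cl\co g_k;\qquad\qquad f_0=f,\quad f_{\alpha+1}=Sf_\alpha,\quad f_\gamma=\inf_{\alpha<\gamma}f_\alpha .$$

\begin{rem}\label{lip} If $h\geq0$ is finite and $c$-Lipschitz in $v$, so are $\tilde h$, $\cl h$ and $\co h$, and $Sh=\co\tilde h\leq\co\cl h$. When $F=\R^d$ we have $\tilde h=\cl h$. So for $F=\R^d$ and such an integrand $f$, induction gives $g_k\leq f_k$ for every integer $k$.
\end{rem}

We use the projection and selection theorems in the following form (\cite{CV} Theorems III.22 and III.23). If $P$ is a Polish space and $\Gamma\in\mathbb{T}\otimes\mathcal B(P)$, then the projection of $\Gamma$ on $\Omega$ belongs to $\mathbb{T}$, and $\Gamma$ contains the graph of a measurable map defined on this projection. We also recall that weakly convergent sequences of $L_1(\Omega,F)$ are uniformly integrable (\cite{DU} IV.2 Theorem 4).

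\section{Iterated relaxation and Ioffe's criterion}
For measurable integrands the first inequality below is a case of \cite{Gi} Theorem 7.1. We include a short proof, which does not use measurability.

\begin{thm}\label{under} (see \cite{Gi}) For every integrand $h\geq0$ one has $RI_h\geq I_{Sh}$. Consequently, if $f\geq0$, then $R^\alpha I_f\geq I_{f_\alpha}$ for every ordinal $\alpha$.
\end{thm}
Proof of Theorem \ref{under}. Let $z_n=(x_n,y_n)\to z=(x,y)$, and let $u_n\geq h(z_n)$ be integrable with $\int u_n\,d\mu\leq r$. We must show that $I_{Sh}(z)\leq r$. We may assume that $x_n\to x$ almost everywhere.

Suppose first that $y_n\to y$ weakly in $L_1(\Omega,F)$; this covers every case but the Biting one. Let $\epsilon>0$. De la Vall\'ee Poussin's theorem gives a continuous superlinear $\theta\geq0$ with $\int\theta(\|y_n\|)d\mu\leq\epsilon$ for all $n$. Put $w_n=u_n+\theta(\|y_n\|)$. By Mazur's lemma there are convex combinations $(\bar y_m,\bar w_m)$ of the pairs $(y_n,w_n)$, $n\geq m$, with $\bar y_m\to y$ almost everywhere.

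Fix $\omega$ outside the exceptional null sets, a continuous affine minorant $a$ of $\tilde h(\omega,x(\omega),.)$, and $\eta>0$. Then $w_n(\omega)\geq a(y_n(\omega))-\eta$ eventually. Otherwise, along a subsequence where this fails, $y_n(\omega)$ is bounded because $\theta$ is superlinear. A weak subsequential limit $v$ then satisfies $\tilde h(\omega,x(\omega),v)\leq a(v)-\eta$, which is absurd. Therefore $\liminf_m\bar w_m\geq (Sh)(z)$ almost everywhere, and Fatou's lemma gives $I_{Sh}(z)\leq r+\epsilon$.

In the Biting case apply this on each $\Omega_k$ and use monotone convergence for the upper integral. The last assertion follows by transfinite induction. $\Box$\\

The estimate from above needs no condition of sign.

\begin{thm}\label{upper} Let $f$ be a measurable integrand with $I_f(z^0)<\infty$ for some $z^0\in\Z$. Then the integrands $g_k$ are normal, and for every integer $k\geq0$,
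$$R^{k+1}I_f\leq RI_{g_k}\leq I_{g_k}.$$
\end{thm}
Proof of Theorem \ref{upper}. Say that $z'\in\Z$ is {\it $\epsilon$-close to} $z$ if there is $N\in\mathbb{T}$ with $\mu(N)\leq\epsilon$ such that $z'=z^0$ on $N$ and $|z'-z|\leq\epsilon$ outside $N$. For $J:\Z\to\overline{\R}$ put
$$CJ(z)=\sup_{\epsilon>0}\ \inf\{J(z'):z'\mbox{ is $\epsilon$-close to }z\}.$$
The operation $C$ depends on $z^0$. It is monotone, and $CJ\leq J$.

\begin{lem}\label{RC} One has $R(CJ)=RJ$. In particular $RJ\leq CJ$.
\end{lem}
Proof of Lemma \ref{RC}. Let $z_n\to z$, and let $z'_n$ be $\epsilon_n$-close to $z_n$ with exceptional set $N_n$. Then
$$\|y'_n-y_n\|\leq\epsilon_n+1_{N_n}\|y_n-y^0\|,$$
and likewise for the first components. Choose the $\epsilon_n$ small enough, depending only on $(z_n)_n$ and $z^0$. Then $x_n'-x_n\to0$ in $\mathcal X$, and $y'_n-y_n\to0$ in norm if $p<\infty$. If $p=\infty$, the sequence $y'_n-y_n$ is bounded and tends to $0$ in measure, hence weak star. Thus $z'_n\to z$. The $z_n'$ can be chosen with $J(z'_n)\leq\max(CJ(z_n),-n)+1/n$, so $RJ\leq R(CJ)$. The other inequality is clear. $\Box$

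\begin{lem}\label{chat} Let $h$ be a measurable integrand. Then $\cl h$ and $\cl\co h$ are normal. If $I_h(z^0)<\infty$, then
$$(a)\ \ CI_h\leq I_{\cl h},\qquad(b)\ \ C(RI_h)\leq I_{\cl\co h},\qquad(c)\ \ RI_h(z^0)\leq I_{\co h}(z^0).$$
\end{lem}
Proof of Lemma \ref{chat}. Let $P$ be the Polish space of all $\pi=(e,(\lambda_i,v_i,r_i)_{i\leq m})$, where $m\geq1$, $e\in E$, $v_i\in F$, $r_i\in\R$, $\lambda_i\geq0$ and $\sum\lambda_i=1$. Put $\zeta(\pi)=(e,\sum\lambda_iv_i)$ and $r(\pi)=\sum\lambda_ir_i$. The set
$$\Gamma=\{(\omega,\pi):h(\omega,e,v_i)\leq r_i\mbox{ for all }i\}$$
is measurable, and $\co h_\omega(\zeta)=\inf\{r(\pi):(\omega,\pi)\in\Gamma,\ \zeta(\pi)=\zeta\}$. By the projection theorem, $m_U(\omega)=\inf_U\co h_\omega$ is measurable for each $U$ in a countable base of $E\times F$. Since $\cl\co h_\omega(\zeta)=\sup_{U\ni\zeta}m_U(\omega)$, this integrand is normal. For $\cl h$ use only $m=1$.

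Let us prove $(b)$. Fix $z\in\Z$, integrable functions $u\geq(\cl\co h)(z)$ and $u^0\geq h(z^0)$, and $\epsilon>0$. The selection theorem gives a measurable map $\pi$ such that almost everywhere
$$(\omega,\pi(\omega))\in\Gamma,\qquad|\zeta(\pi(\omega))-z(\omega)|\leq\epsilon,\qquad r(\pi(\omega))\leq u(\omega)+\epsilon.$$
Let $B$ be the set where $m$, $\|e\|$ and all the $\|v_i\|$, $|r_i|$ are at most $M$. Take $M$ so large that $N=\Omega\setminus B$ satisfies $\mu(N)\leq\epsilon$ and $\int_N(|u|+|u^0|)d\mu\leq\epsilon$. The function $z'$ equal to $\zeta(\pi)$ on $B$ and to $z^0$ on $N$ is $\epsilon$-close to $z$.

As $\mu$ is atomless, there are independent random variables $U_n$ on $\Omega$, uniformly distributed on $[0,1)$. For every measurable $\lambda:\Omega\to[0,1]$ we have $1_{\{U_n<\lambda\}}\to\lambda$ weak star in $L_\infty$. This holds for constants by orthogonality, hence for simple functions, hence in general by approximating $\lambda$ from both sides. Define $z_n=z^0$ on $N$, and
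$$z_n=(e,v_i)\quad\mbox{on}\quad B\cap\{\lambda_1+\dots+\lambda_{i-1}\leq U_n<\lambda_1+\dots+\lambda_i\}.$$
Then $z_n\to z'$, and
$$RI_h(z')\leq\limsup_nI_h(z_n)\leq\int_Br(\pi)\,d\mu+\int_Nu^0d\mu\leq\int_\Omega u\,d\mu+2\epsilon.$$
This proves $(b)$. For $(a)$, start from $u\geq(\cl h)(z)$ and select $\pi$ with $m=1$; then $z_n=z'$. For $(c)$, start from $z=z^0$ and $u\geq(\co h)(z^0)$, and select $\pi$ with $\zeta(\pi)=z^0$; then $z'=z^0$. $\Box$\\

\noindent End of the proof of Theorem \ref{upper}. The $g_k$ are normal by Lemma \ref{chat}, and $I_{g_k}(z^0)<\infty$ since $g_k\leq f$. The inequality $C(R^kI_f)\leq I_{g_k}$ holds for $k=0$ by $(a)$. If it holds for $k$, Lemma \ref{RC} gives $R^{k+1}I_f\leq RI_{g_k}$. Applying $C$ and $(b)$, we obtain it for $k+1$. $\Box$

\begin{Def} (see \cite{Io}, \cite{Gi}) A measurable integrand $h$ satisfies Ioffe's criterion on $\Z$ if the negative parts $h^-(z_n)$ are eventually uniformly integrable whenever $(z_n)_n$ converges in $\Z$ and $\sup_nI_h(z_n)<\infty$.
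\end{Def}
Assertion $(c)$ below is the sufficiency part of Ioffe's theorem. Assertion $(a)$ comes from repeating the argument for the necessity part on several disjoint sets.

\begin{prop}\label{ioffe} Let $h$ be a measurable integrand with $I_h(z^0)<\infty$ for some $z^0\in\Z$.\\
$(a)$ If Ioffe's criterion fails, then $RI_h(w)=-\infty$ at every point $w$ where $I_h(w)<\infty$.\\
$(b)$ If it holds, then for almost every $\omega$ the function $h_\omega$ does not take the value $-\infty$.\\
$(c)$ If it holds, $F=\R^d$, $h$ is normal and almost every $h_\omega$ is convex in $v$, then $I_h$ is sequentially lower semicontinuous.
\end{prop}
Proof of Proposition \ref{ioffe}. $(a)$ Let $(z_n)_n$ violate the criterion. Since $\mu$ is atomless, along a subsequence there are $\delta>0$ and sets $N_n\subset\{h(z_n)<0\}$ with $\mu(N_n)\to0$ and $\int_{N_n}h^-(z_n)d\mu>\delta$. Each of these inequalities survives the removal from $N_n$ of a set of small enough measure. Passing to a further subsequence and removing $\bigcup_{k>n}N_k$ from $N_n$, we may assume that the $N_n$ are disjoint.

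We have $1_{N_n}(z_n-w)\to0$ in $\Z$. For the first component this follows from its strong convergence. For the second one it follows from boundedness if $p>1$, and from uniform integrability for the weak convergence of $L_1$. In the Biting case use the sets $\Omega\setminus\bigcup_{n>k}N_n$.

Fix an integer $m$. Let $w_n$ be equal to $z_k$ on $N_k$ for $n<k\leq n+m$, and to $w$ elsewhere. Then $w_n\to w$. If $u\geq h(w)$ is integrable, then $I_h(w_n)\leq\int|u|d\mu-m\delta$. As $m$ is arbitrary, $RI_h(w)=-\infty$.

$(b)$ Otherwise the selection theorem gives a bounded measurable $z$, defined on a set of positive measure, with $h(z)=-\infty$. Extend it by $z^0$. The constant sequence equal to $z$ violates the criterion.

$(c)$ Let $h_m=\max(h,-m)$. The integrand $h_m+m$ is fixed by $S$ for almost every $\omega$, so $I_{h_m}$ is sequentially lower semicontinuous by Theorem \ref{under}. If $z_n\to z$ and $I_h(z_n)\leq r$, then
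$$I_h(z)\leq\liminf_nI_{h_m}(z_n)\leq r+\limsup_n\int_\Omega(h^-(z_n)-m)^+d\mu.$$
The last term tends to $0$ as $m\to\infty$. $\Box$

\section{Convex cones depending on a parameter}
In this section $X$ is a metric space and $V$ is a Euclidean space. Cones contain the origin and need not be convex. Limits of sets are taken in the sense of Painlev\'e and Kuratowski. Every sequence of closed convex cones of $V$ has a subsequence converging to a closed convex cone, and a limit of $m$-dimensional subspaces is an $m$-dimensional subspace. For a convex cone $G$ we put $\lin G=G\cap(-G)$ and $\ell(G)=\dim\lin G$.

Let $P_0(e)$, $e\in X$, be arbitrary closed convex cones of $V$. We define inductively:
\begin{itemize}
\item $\mathcal C_k(e)$, the family of the limits of the convergent sequences $(P_k(e_j))_j$ with $e_j\to e$;
\item $K_k(e)$, the union of the cones of $\mathcal C_k(e)$;
\item $P_{k+1}(e)$, the closed convex hull of $K_k(e)$.
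\end{itemize}
Thus $P_k(e)\in\mathcal C_k(e)$, and the graph of $K_k$ is the closure of the graph of $P_k$.

\begin{thm}\label{cone} For every $k\geq0$, $e\in X$ and $G\in\mathcal C_k(e)$,
\begin{equation}\label{alt}
G\subset P_k(e)\qquad\mbox{or}\qquad\ell(G\cap P_k(e))\geq k.
\end{equation}
Consequently:\\
$(i)$ if $\ell(P_k(e))<k$, then $P_{k+1}(e)=K_k(e)=P_k(e)$;\\
$(ii)$ if $\ell(P_k(e))=k$, then $K_k(e)+\lin P_k(e)=K_k(e)$.
\end{thm}
Proof of Theorem \ref{cone}. For a given $k$, (\ref{alt}) clearly implies $(i)$. It also implies $(ii)$, since in that case each $G\in\mathcal C_k(e)$ either lies in $P_k(e)$ or contains $\lin P_k(e)$.

We prove (\ref{alt}) by induction. It is trivial for $k=0$. Assume it for $k$ at every point, and let $G=\lim_jP_{k+1}(e_j)$ with $e_j\to e$. Since the graph of $K_k$ is closed,
\begin{equation}\label{clus}
\mbox{every cluster point of a sequence $a_j\in K_k(e_j)$ belongs to }G\cap K_k(e).
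\end{equation}
Passing to a subsequence, we may assume that the spaces $L_j=\lin P_k(e_j)$ have a fixed dimension $m$ and converge to a subspace $L$. By (\ref{clus}), $L\subset G\cap K_k(e)$.

If $m>k$, then $\ell(G\cap P_{k+1}(e))\geq k+1$. If $m<k$, then $(i)$ gives $P_{k+1}(e_j)=P_k(e_j)$, so $G\subset K_k(e)\subset P_{k+1}(e)$.

It remains to treat $m=k$. By $(ii)$, $K_k(e_j)=L_j+M_j$ with $M_j=K_k(e_j)\cap L_j^\perp$. Suppose that there is $w\in G\setminus P_{k+1}(e)$. By Carath\'eodory's theorem, with $n=\dim V$,
$$w=\lim_j\Big(l_j+\sum_{i=1}^na_{ij}\Big),\qquad l_j\in L_j,\quad a_{ij}\in M_j.$$
By orthogonality, $l_j$ and $\sum_ia_{ij}$ are bounded. Put $\rho_j=\max_i\|a_{ij}\|$. If $(\rho_j)_j$ had a bounded subsequence, (\ref{clus}) would make $w$ a sum of elements of $K_k(e)$, which is excluded. So $\rho_j\to\infty$, and along a subsequence $a_{ij}/\rho_j\to a_i$ for each $i$.

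The $a_i$ belong to $L^\perp\cap G\cap K_k(e)$, they are not all zero, and their sum is zero. Hence $\lin(G\cap P_{k+1}(e))$ contains $L$ and a nonzero vector of $L^\perp$. Its dimension is at least $k+1$. $\Box$\\

To apply this to epigraphs we must prevent them from escaping to infinity. For $\varphi:X\times\R^d\to\overline{\R}$ consider the condition:\\

\noindent$(B)$ {\it For each $e\in X$ there is $M<\infty$ such that $\inf_{\|v\|\leq M}\varphi(e',v)<M$ for all $e'$ in a neighbourhood of $e$.}\\

It holds when $\varphi(.,0)$ is locally bounded above, in particular when $\varphi$ is finite and continuous. We put $\varphi_0=\cl\varphi$ and $\varphi_{k+1}=\cl\co\varphi_k$.

\begin{thm}\label{point} If $\varphi$ satisfies $(B)$ and $\varphi_{d+1}$ does not take the value $-\infty$, then $\varphi_{d+1}(e,.)$ is convex for every $e\in X$.
\end{thm}
Proof of Theorem \ref{point}. Let $V=\R\times\R^d\times\R$, with points $(t,v,r)$. For a cone $G$ let $G^1=\{(v,r):(1,v,r)\in G\}$. Let $P_k(e)$ be the closed convex cone generated by $\{1\}\times\epi\varphi_k(e,.)$, and define $\mathcal C_k$ and $K_k$ from $P_k$ as above. The set $P_k(e)^1$ is the closed convex hull of $\epi\varphi_k(e,.)$. Dividing by the first coordinate, we get
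\begin{equation}\label{slice}
K_k(e)^1=\epi\varphi_{k+1}(e,.).
\end{equation}
Since $\varphi_k\leq\varphi$, condition $(B)$ gives $G^1\neq\emptyset$ for each $G\in\mathcal C_k(e)$. Such a $G$ is a closed convex cone in $\{t\geq0\}$, so it is the closure of the cone generated by $\{1\}\times G^1$. With (\ref{slice}), this shows that $P_{k+1}(e)$ is the closed convex hull of $K_k(e)$. Thus Theorem \ref{cone} applies to the sequence $(P_k)_k$.

Fix $e$ and let $L=\lin P_d(e)$. If $\dim L<d$, then $K_d(e)$ is convex by $(i)$, and we conclude by (\ref{slice}). Suppose that $\dim L\geq d$. The space $L$ lies in $\{t=0\}$. It does not contain $(0,0,1)$, because $P_d(e)^1$ is a nonempty subset of $\epi\varphi_{d+1}(e,.)$ and $\varphi_{d+1}>-\infty$. Hence $L=\{(0,v,\langle b,v\rangle):v\in\R^d\}$ for some $b\in\R^d$. By $(ii)$ and (\ref{slice}), the epigraph of $\varphi_{d+1}(e,.)$ is invariant under the translations by $(v,\langle b,v\rangle)$. So this function is affine. $\Box$\\

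On the line, continuity saves one step.

\begin{prop}\label{line} If $\varphi:X\times\R\to\R$ is continuous and $\varphi_2$ does not take the value $-\infty$, then $\varphi_1(e,.)$ is convex for every $e\in X$.
\end{prop}
Proof of Proposition \ref{line}. Fix $e$, and put $\psi=\varphi_1(e,.)$ and $\chi=\co\varphi(e,.)$. The convex function $\co\psi$ is finite, so it has an affine minorant. Subtracting this function of $v$ from $\varphi$, we may assume that $0\leq\psi\leq\chi$. As $\varphi$ is continuous,
\begin{equation}\label{usc}
\limsup_{e'\to e}\co\varphi(e',a)\leq\chi(a)\qquad(a\in\R).
\end{equation}
Let $\kappa_\pm$ be the lower limit of $\varphi(e',b)/|b|$ as $e'\to e$ and $b\to\pm\infty$. Put $N(s)=\kappa_\pm|s|$ for $\pm s>0$, and $N(0)=0$.

Let $s>0$, and let $(e_j,b_j)_j$ realize $\kappa_+$. With $\theta_j=s/(b_j-a)$ we have, for large $j$,
$$\co\varphi(e_j,a+s)\leq(1-\theta_j)\co\varphi(e_j,a)+\theta_j\varphi(e_j,b_j).$$
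By (\ref{usc}), $\psi(a+s)\leq\chi(a)+N(s)$. The same holds for $s\leq0$. Since $\psi\geq0$, it follows that $\kappa_\pm\geq0$. Therefore $\eta(v)=\inf_a(\chi(a)+N(v-a))$ is convex, $\psi\leq\eta$, and $\inf\chi\leq\eta$. If $\psi=\eta$ we are done.

Let $v$ satisfy $\psi(v)<\eta(v)$. On the line, two points suffice to compute a convex hull. So there are $e_j\to e$, $a_j\leq b_j$ and $\lambda_j\in[0,1]$ with
$$v_j=(1-\lambda_j)a_j+\lambda_jb_j\to v,\qquad(1-\lambda_j)\varphi(e_j,a_j)+\lambda_j\varphi(e_j,b_j)\to\psi(v).$$
We may assume that $a_j\to a\in[-\infty,v]$ and $b_j\to b\in[v,+\infty]$. If $a$ and $b$ are finite, then $\psi(v)\geq\chi(v)\geq\eta(v)$. If only $a$ is finite, then $\lambda_j\to0$ and $\lambda_jb_j\to v-a$, so $\psi(v)\geq\varphi(e,a)+N(v-a)\geq\eta(v)$. The case where only $b$ is finite is symmetric. Hence $a=-\infty$ and $b=+\infty$.

Let $c_j$ be the affine function which agrees with $\varphi(e_j,.)$ at $a_j$ and $b_j$. For each $u\in\R$ we have eventually $c_j(u)\geq\co\varphi(e_j,u)$, so $\liminf_jc_j(u)\geq\psi(u)\geq0$. As $c_j(v_j)\to\psi(v)$, the slopes of the $c_j$ tend to $0$. Thus $c_j(u)\to\psi(v)$ for each $u$, and $\psi(v)=\sup\psi$. Moreover, for each $u$ and large $j$,
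$$2\co\varphi(e_j,v)\leq\co\varphi(e_j,u)+c_j(2v-u),$$
and (\ref{usc}) gives $\psi(v)\leq\chi(u)$. So $\sup\psi\leq\inf\chi\leq\eta$.

We have shown that $\psi=\sup\psi$ at every point where $\psi<\eta$. At the other points $\psi=\eta\geq\sup\psi$. Hence $\psi$ is constant. $\Box$

\section{The order in finite dimension}

\begin{thm}\label{main} Let $F=\R^d$, and let $f$ be a measurable integrand such that almost every $f_\omega$ satisfies $(B)$. Suppose that $I_f(z^0)<\infty$ and $\Lambda I_f(z^0)>-\infty$ for some $z^0\in\Z$. Then $g_{d+1}$ is normal, it is convex in $v$ for almost every $\omega$, it satisfies Ioffe's criterion on $\Z$, and
$$\Lambda I_f=R^{d+2}I_f=I_{g_{d+1}}.$$
In particular $\ord I_f\leq d+2$. If $d=1$ and $f$ is a Carath\'eodory integrand, then $\Lambda I_f=R^2I_f=I_{g_1}$ and $\ord I_f\leq2$.
\end{thm}
Proof of Theorem \ref{main}. Put $g=g_{d+1}$. By Theorem \ref{upper}, $g$ is normal and
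\begin{equation}\label{chain}
\Lambda I_f\leq R^{d+2}I_f\leq RI_g\leq I_g\leq I_f.
\end{equation}
So $RI_g(z^0)>-\infty$, and $g$ satisfies Ioffe's criterion by Proposition \ref{ioffe} $(a)$. By Proposition \ref{ioffe} $(b)$ and Theorem \ref{point}, almost every $g_\omega$ is convex in $v$. By Proposition \ref{ioffe} $(c)$, $I_g$ is sequentially lower semicontinuous. Hence $I_g\leq\Lambda I_f$, and the first three inequalities of (\ref{chain}) are equalities.

In the last case of the statement, Proposition \ref{line} gives $g_2=g_1$ for almost every $\omega$. Then Theorem \ref{upper} gives $R^2I_f\leq I_{g_1}=\Lambda I_f$. $\Box$\\

For $f\geq0$ the assumption on $z^0$ only says that $I_f\not\equiv+\infty$. For real valued integrands it only excludes two trivial envelopes:

\begin{coro}\label{real} Let $F=\R^d$, and let $f$ be a real valued measurable integrand such that almost every $f_\omega$ satisfies $(B)$, for instance a Carath\'eodory integrand. Then either the conclusions of Theorem \ref{main} hold, or $I_f\equiv+\infty$, or $R^{d+3}I_f\equiv-\infty$.
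\end{coro}
Proof of Corollary \ref{real}. Let $I_f(z^0)<\infty$. If $g_{d+1}$ satisfies Ioffe's criterion, the preceding proof applies. If not, (\ref{chain}) and Proposition \ref{ioffe} $(a)$ give $R^{d+2}I_f=-\infty$ on $\{I_f<\infty\}$. Given $z\in\Z$ and $\epsilon>0$, replace $z$ by $z^0$ on $\{f(z)>M\}$. For $M$ large this yields a point of $\{I_f<\infty\}$ which is $\epsilon$-close to $z$. By Lemma \ref{RC}, $R^{d+3}I_f(z)\leq C(R^{d+2}I_f)(z)=-\infty$. $\Box$

\section{Sharpness of the bound, examples}
From now on $E=\R$ and the integrands do not depend on $\omega$.

\begin{thm}\label{sharp} Let $F=\R^d$.\\
$(a)$ If $d\geq2$, there is a real analytic $f:\R\times\R^d\to[0,\infty)$ with $\ord I_f=d+2$.\\
$(b)$ If $d=1$, there is a real analytic $f\geq0$ with $\ord I_f=2$, and there is a lower semicontinuous $f$ with $0\leq f\leq1+|v|$ and $\ord I_f=3$.
\end{thm}

We first describe a construction, valid for any $F$, which is used again in Section 7.

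A {\it forest} is an infinite set $T$ of nonempty finite sequences $t=(n_0,\dots,n_k)$ of positive integers, called nodes, with three properties. It contains the nonempty initial segments of its nodes. It has no infinite branch. Each node $t$ is either a {\it leaf}, with no proper extension in $T$, or an {\it inner node}, all of whose children $t^\frown n$, $n\geq1$, belong to $T$. The nodes of length one are the {\it roots}. We put
$$\sigma(t)=n_0+\dots+n_k,\qquad\epsilon(t)=\frac1{1+\sigma(t)}\leq\frac12 .$$
The function $\sigma$ is finite-to-one. We identify $t$ with the real number $n_0+\sum_{i=1}^k3^{-(n_1+\dots+n_i)}$; distinct nodes give distinct numbers.

If $t_j$ extends or equals $t^\frown m_j$, with $m_j\to\infty$, then $t_j\to t$. As there is no infinite branch, every bounded sequence of distinct nodes has a subsequence of this form for some $t$. Consequently $T$ is closed in $\R$, its derived set $T'$ is the set of inner nodes, and every sequence of $T\setminus\{t\}$ converging to $t$ is eventually of this form.

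Let $\Phi(v)=1+\|v\|$. Suppose that each leaf $s$ carries a number $c_s\in\{0,1\}$ and a nonempty finite set $W_s\subset F$, with $\dist(0,W_s)\to\infty$ as $\sigma(s)\to\infty$. Put
$$w_s(v)=\min\big(\Phi(v),\,c_s+\dist(v,W_s)\big),\qquad\theta_s(e)=\Big(1-\frac{3|e-s|}{\dist(s,T\setminus\{s\})}\Big)^+,$$
\begin{equation}\label{wells}
f(e,v)=\Phi(v)-\sum_s\theta_s(e)\big(\Phi(v)-w_s(v)\big).
\end{equation}
The supports of the $\theta_s$ are disjoint, do not meet $T'$, and accumulate only at points of $T'$. Note that if $c_s=1$ and $W_s=\{\pm u\}$, then $\co w_s=1+\dist(.,[-u,u])$.

\begin{lem}\label{rec} The integrand (\ref{wells}) is continuous and $1$-Lipschitz in $v$, $0\leq f\leq\Phi$, and $\tilde f=f$. For every ordinal $\alpha\geq1$:\\
$(a)$ If $e\notin T'$, then $f_\alpha(e,.)=\co f(e,.)$. In particular $f_\alpha(s,.)=\co w_s$ at a leaf $s$.\\
$(b)$ If $t\in T'$, then $f_1(t,.)=\Phi$ and $f_{\alpha+1}(t,.)=\co\min\big(f_\alpha(t,.),\,l_\alpha(t,.)\big)$, where
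$$l_\alpha(t,v)=\inf\{\liminf_jf_\alpha(t_j,v_j):\ t_j\in T\setminus\{t\},\ t_j\to t,\ v_j\rightharpoonup v\}.$$
\end{lem}
Proof of Lemma \ref{rec}. When $v$ stays in a bounded set, only finitely many terms of the sum are nonzero. Each $f(e,.)$ is a convex combination of $\Phi$ and one $w_s$, and these functions are $1$-Lipschitz and weakly lower semicontinuous. This gives the first assertions, and $f_1=\co f$ by Remark \ref{lip}.

Each $\Phi-w_s$ is bounded. So on the open set $\R\setminus T'$ the function $f$ is locally Lipschitz in $e$, uniformly in $v$, and the same is true of $\co f$. Being also convex and continuous in $v$, $\co f$ is left unchanged by $S$ on this set. As $S$ is local in $e$, $(a)$ follows.

Let $t\in T'$ and $e\notin T$. If $\theta_s(e)>0$, then $f_\alpha(e,.)\geq f_\alpha(s,.)$ and $|s-t|\leq\frac32|e-t|$. If all the $\theta_s$ vanish at $e$, then $f_\alpha(e,.)=\Phi\geq f_\alpha(t,.)$. Hence $\tilde f_\alpha(t,.)$ can be computed along sequences of $T$. The function $f_\alpha(t,.)$ is convex and continuous, so weakly lower semicontinuous. Thus $\tilde f_\alpha(t,.)=\min(f_\alpha(t,.),l_\alpha(t,.))$, which gives $(b)$. $\Box$\\

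\noindent Proof of Theorem \ref{sharp}. The upper bounds are given by Theorem \ref{main}. For the lower bounds, suppose that a Borel function $f:\R\times\R^d\to[0,\infty)$ satisfies, for some $o\in\R$ and some integer $k$,
\begin{equation}\label{gap}
f_k(o,0)\geq1,\qquad g_k(o,0)=0.
\end{equation}
At the constant function $z=(o,0)$, Theorems \ref{under} and \ref{upper} give $R^kI_f(z)\geq1$ and $R^{k+1}I_f(z)=0$. So $\ord I_f\geq k+1$.

If moreover $f$ is continuous, Whitney's approximation theorem \cite{Wh} provides a real analytic $f'$ with $f\leq f'\leq f+\frac12$ everywhere. Then $R^kI_{f'}(z)\geq1$ and $R^{k+1}I_{f'}(z)\leq\frac12$, so $\ord I_{f'}\geq k+1$ too. It is therefore enough to obtain (\ref{gap}).\\

\noindent{\it The construction for $d\geq2$.} Let $b_1,\dots,b_d$ be the canonical basis of the Euclidean space $\R^d$. Let $L_i$ be the span of $b_1,\dots,b_i$, with $L_0=\{0\}$.

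The forest has a single root $o$. Its children $o_j=o^\frown j$ are said to be of {\it type} $d+1$. The children $o_j^\frown n$ with $n$ odd are leaves, called {\it auxiliary}; those with $n$ even are of type $d$. For $2\leq k\leq d$, the children of a node of type $k$ are of type $k-1$. The nodes of type $1$ are leaves.

Put $u(t)=b_d$ if $t$ is of type $d$, and
$$u(t^\frown n)=b_{k-1}+(-1)^n\epsilon(t)u(t)\qquad\mbox{if $t$ is of type $k$, }2\leq k\leq d.$$
Then $1\leq\|u(t)\|\leq2$. For $t$ of type $k\leq d$ let $V(t)=L_{k-1}+\R u(t)$. These spaces decrease from a node to its children. Define $f$ by (\ref{wells}) with
$$\begin{array}{lll}
c_s=1,&W_s=\{\pm\sigma(s)u(s)\}&\mbox{if $s$ is of type }1,\\[2pt]
c_s=0,&W_s=\{jb_d\pm\sigma(s)b_1\}&\mbox{if $s$ is an auxiliary child of }o_j.
\end{array}$$
Let $h_j(v)=(1-v_d/j)^+$. This function is convex, $1$-Lipschitz, at most $\Phi$, and zero at the points $jb_d\pm\sigma(s)b_1$. So for each auxiliary child $s$ of $o_j$,
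\begin{equation}\label{aux}
\co w_s\geq h_j,\qquad\co w_s(jb_d)=0.
\end{equation}
The idea is that the direction $b_d$ takes $d$ steps to climb the tree up to $o_j$. One more step carries the value $0$ from $jb_d$ to the origin, and a last one carries it from the $o_j$ to $o$.\\

\noindent{\it The first condition of (\ref{gap}), with $k=d+1$.} By Lemma \ref{rec} and induction on $i\geq1$,
\begin{equation}\label{inV}
f_i(t',.)\geq1+\dist(.,V(t))\quad\mbox{if $t$ has type at most $d$ and $t'$ extends or equals $t$.}
\end{equation}
For $1\leq i\leq d-1$ consider the following assertions.\\

\noindent$(A_i)$ If the type $k$ of $t$ satisfies $i<k\leq d$, then $f_i(t,.)\geq1+\dist(.,L_{i-1})$.

\noindent$(A'_i)$ If the type $k$ of $t$ satisfies $i+1<k\leq d+1$, if $t_n\neq t$ are non auxiliary nodes converging to $t$, and if $v_n\to v$, then $\liminf_nf_i(t_n,v_n)\geq1+\dist(v,L_i)$.\\

Assertion $(A_1)$ holds since $f_1=\Phi$ at inner nodes. Let us show that $(A_i)$ implies $(A'_i)$. The $t_n$ of type greater than $i$ are covered by $(A_i)$, so assume that all the $t_n$ have type at most $i$. Let $s_n$ be the initial segment of $t_n$ of type $i$, and let $r_n$ be its parent. The node $r_n$ has type $i+1<k$, so eventually it is a proper extension of $t$, and $\sigma(r_n)\to\infty$. Hence $u(s_n)\to b_i$ and $V(s_n)\to L_i$, and (\ref{inV}) gives the conclusion.

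By Lemma \ref{rec} $(b)$, $(A_i)$ and $(A'_i)$ imply $(A_{i+1})$. So all these assertions hold.

For $i\leq d-1$ we have $1+\dist(v,L_i)\geq1+|v_d|\geq h_j(v)$. With $(A'_i)$ and (\ref{aux}), this gives $l_i(o_j,.)\geq h_j$. By Lemma \ref{rec} $(b)$, $f_i(o_j,.)\geq h_j$ for $1\leq i\leq d$. Using (\ref{aux}) and (\ref{inV}) again, we find that
$$f_i(t,v)\geq1-\|v\|/j\qquad\mbox{for $1\leq i\leq d$, whenever $t$ extends or equals $o_j$.}$$
Thus $l_i(o,.)\geq1$ for $1\leq i\leq d$, and $f_{d+1}(o,.)\geq1$.\\

\noindent{\it The second condition of (\ref{gap}).} We claim that $f_k(t,.)\leq1$ on $\R u(t)$ if $t$ is of type $k$, $2\leq k\leq d$. Indeed $l_{k-1}(t,.)\leq1$ on the two lines $\R(b_{k-1}\pm\epsilon(t)u(t))$. For $k=2$ this holds because $\sigma(t^\frown n)\to\infty$, and for $k>2$ it holds by induction. By convexity $f_k(t,.)\leq1$ on the span of these lines, which contains $u(t)$.

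In particular $l_d(o_j,.)\leq1$ on $\R b_d$, and $l_d(o_j,jb_d)=0$ by (\ref{aux}). A convex function which is bounded above on a line is constant on it. So $f_{d+1}(o_j,0)=0$. Now $0\leq g_{d+1}\leq f_{d+1}$ by Remark \ref{lip}, $g_{d+1}$ is lower semicontinuous, and $o_j\to o$. Hence $g_{d+1}(o,0)=0$, and $(a)$ is proved.\\

\noindent{\it The case $d=1$.} The continuous function $f(e,v)=(1-|ev|)^+$ satisfies (\ref{gap}) with $o=0$ and $k=1$. Up to a constant it is Example 7.4 of \cite{Gi}.

For the order $3$, take a single root $o$ with children $o_j$. Let all the children $s$ of the $o_j$ be leaves, with $c_s=1$ and $W_s=\{\pm\sigma(s)\}$. Modify (\ref{wells}) at the points $o_j$ only, by setting
$$f(o_j,v)=\min(1+|v|,|v-j|).$$
On a bounded set of $v$ only finitely many of these modifications have an effect, so $f$ is lower semicontinuous. We have $f_1(o_j,v)\geq(1-v/j)^+$, and $f_1(e,.)\geq1$ at every other point $e$. Hence $f_2(o,.)\geq1$. On the other hand $g_1(o_j,.)\leq1$ on $\R$ and $g_1(o_j,j)=0$. So $\co g_1(o_j,.)=0$ and $g_2(o,0)=0$. This is (\ref{gap}) with $k=2$. $\Box$

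\section{Transfinite orders}
Neither condition $(B)$ nor the finite dimension can be removed from Theorem \ref{main}. In the separable case the next result exhausts the possible orders, by Remark \ref{count}.

\begin{thm}\label{trans} Let $\alpha$ be a countable ordinal.\\
$(a)$ For every $F$, in particular for $F=\R$, there is a lower semicontinuous $f:\R\times F\to[0,\infty)$, $2$-Lipschitz in $v$ and with $f(e,v)\geq\|v\|$, such that $\ord I_f=\alpha$.\\
$(b)$ If $F$ is infinite dimensional, there is a continuous $f:\R\times F\to[0,\infty)$, $1$-Lipschitz in $v$ and with $f(e,v)\leq1+\|v\|$, such that $\ord I_f=\alpha$.
\end{thm}
Proof of Theorem \ref{trans}. For $\alpha=0$ take $f(e,v)=\|v\|$. For $\alpha\geq1$ we need a case of equality in Theorem \ref{under}.

\begin{lem}\label{exact} Let $f:\R\times F\to[0,\infty)$. Suppose that for every countable $\beta$ the function $f_\beta$ is Borel, $f-f_\beta\leq1+\|v\|$, and $f_{\beta+1}=\co\cl f_\beta$. Then $R^\beta I_f=I_{f_\beta}$ for every countable $\beta$.
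\end{lem}
Proof of Lemma \ref{exact}. Since $\mathcal Y\subset L_1(\Omega,F)$, the functionals $I_{f_\beta}$ are all finite on the same set. By Theorem \ref{under} it suffices to prove $R^\beta I_f\leq I_{f_\beta}$ at each point $z^0$ of this set. If the equality holds for $\beta$, Lemma \ref{RC} and Lemma \ref{chat} $(a)$, $(c)$ give
$$R^{\beta+1}I_f(z^0)=R(CI_{f_\beta})(z^0)\leq RI_{\cl f_\beta}(z^0)\leq I_{\co\cl f_\beta}(z^0)=I_{f_{\beta+1}}(z^0).$$
At a limit ordinal use dominated convergence along a cofinal sequence. $\Box$\\

Every countable ordinal $\beta\geq1$ is the supremum of a nondecreasing sequence of successor ordinals. So we can build, from the roots downwards, a forest $T$ labelled by successor ordinals $\tau(t)$ in the following way. The roots are all the sequences of length one, and the supremum of their labels is $\alpha$. A node with $\tau(t)=1$ is a leaf. If $\tau(t)=\beta+1$ with $\beta\geq1$, the labels $\tau(t^\frown n)$ are nondecreasing in $n$ with supremum $\beta$. The labels decrease strictly along branches, so there is no infinite branch.

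For $\beta\geq1$ put $T_\beta=\{t\in T:\tau(t)\leq\beta\}$. Then $T_1$ is the set of leaves, $T_\gamma=\bigcup_{\beta<\gamma}T_\beta$ at limit ordinals, and $T_\beta=T$ if and only if $\beta\geq\alpha$. Moreover:\\

\noindent$(*)$ {\it If an inner node belongs to $T_{\beta+1}$, all its children belong to $T_\beta$. Otherwise only finitely many of them do.}\\

\noindent{\it The construction for $(a)$.} Define $a:\R\to[0,\infty)$ by $a=0$ at the roots, $a(t^\frown n)=\sigma(t)$, and $a(e)=1/\dist(e,T)$ for $e\notin T$. Let $e_j\to t\in T$ with $e_j\neq t$. If the $e_j$ are children of $t$, then $a(e_j)=\sigma(t)\geq a(t)$. If none of them is a child of $t$, then $a(e_j)\to\infty$. In particular $a$ is lower semicontinuous. Put
$$f(e,v)=\begin{cases}a(e)+\min(2\|v\|,\ \sigma(e)+\|v\|)&\mbox{if $e$ is a leaf,}\\ a(e)+2\|v\|&\mbox{otherwise.}\end{cases}$$
On a bounded set of $v$, $f$ differs from $a(e)+2\|v\|$ at finitely many leaves only. So $\tilde f=f$. We claim that for $\beta\geq1$,
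\begin{equation}\label{fa}
f_\beta(e,v)=\begin{cases}a(e)+\|v\|&\mbox{if }e\in T_\beta,\\ a(e)+2\|v\|&\mbox{otherwise.}\end{cases}
\end{equation}
For every $c\geq0$ the convex hull of $\min(2\|v\|,c+\|v\|)$ is $\|v\|$. This gives the case $\beta=1$. The limit steps are clear.

Assume (\ref{fa}) for $\beta$. By $(*)$ and the behaviour of $a$, we have $\tilde f_\beta(e,.)=f_\beta(e,.)$ unless $e\in T_{\beta+1}\setminus T_\beta$. In the latter case
$$\tilde f_\beta(e,v)=\cl f_\beta(e,v)=\min\big(a(e)+2\|v\|,\ \sigma(e)+\|v\|\big),$$
and the convex hull of this function is $a(e)+\|v\|$. This proves (\ref{fa}) for $\beta+1$, together with $f_{\beta+1}=\co\cl f_\beta$.\\

\noindent{\it The construction for $(b)$.} Take a normalized basic sequence in $F$, and index it as $(b_t)$ by $t\in T\cup\{\emptyset\}$. It is weakly null because $F$ is reflexive, and its coordinate functionals are uniformly bounded. Put $u(t)=b_\emptyset$ at the roots, and
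$$u(t^\frown n)=b_t+(-1)^n\epsilon(t)u(t).$$
The vector $u(t)$ involves only the $b_r$ where $r$ is a proper initial segment of $t$. Thus $u(t^\frown n)$ has coordinate $1$ on $b_t$. So the norms $\|u(t)\|$, which are at most $2$, are bounded away from $0$.

Define $f$ by (\ref{wells}) with $c_s=1$ and $W_s=\{\pm\sigma(s)u(s)\}$. Let $A(s)=\co W_s$ at a leaf, and let $A(t)$ be the span of $b_t$ and $u(t)$ at an inner node. We claim that for $\beta\geq1$ and $t\in T$,
\begin{equation}\label{fb}
f_\beta(t,.)=\begin{cases}1+\dist(.,A(t))&\mbox{if }t\in T_\beta,\\ \Phi&\mbox{otherwise.}\end{cases}
\end{equation}
Lemma \ref{rec} gives this at the leaves and for $\beta=1$. The limit steps are clear.

Assume (\ref{fb}) for $\beta$. Let $t$ be an inner node, $t_j\to t$ in $T\setminus\{t\}$, and $v_j\rightharpoonup v$. We can write $f_\beta(t_j,v_j)=1+\|v_j-p_j\|$, where
$$p_j=\xi_jb_{t_j}+\eta_ju(t_j),\qquad\|p_j\|\leq2\|v_j\|,$$
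and $p_j=0$ if $t_j\notin T_\beta$. The scalars $\xi_j$ and $\eta_j$ are coordinates of $p_j$, so they are bounded. Also $b_{t_j}\rightharpoonup0$. Passing to a subsequence, we are in one of two cases.

If no $t_j$ is a child of $t$, their parents $r_j$ satisfy $\sigma(r_j)\to\infty$. Then $u(t_j)\rightharpoonup0$, and so $p_j\rightharpoonup0$. If all the $t_j$ are children of $t$, then $u(t_j)\in A(t)$, so the weak cluster points of $(p_j)_j$ lie in $A(t)$. In this second case, if $t\notin T_{\beta+1}$, then $p_j=0$ eventually by $(*)$. Since the norm is weakly lower semicontinuous, we obtain
$$l_\beta(t,.)\geq1+\dist(.,A(t)),\qquad\mbox{and}\qquad l_\beta(t,.)\geq\Phi\ \mbox{ if }t\notin T_{\beta+1}.$$
By Lemma \ref{rec} $(b)$, $f_{\beta+1}(t,.)$ is at least the function claimed in (\ref{fb}).

Conversely, $f_{\beta+1}\leq\co\cl f_\beta\leq\Phi$. If $t\in T_{\beta+1}$, then $(*)$ and (\ref{fb}) show that $\cl f_\beta(t,.)\leq1$ on the two lines $\R(b_t\pm\epsilon(t)u(t))$, which span $A(t)$. The function $\co\cl f_\beta(t,.)$ is convex and $1$-Lipschitz, so it is at most $1+\dist(.,A(t))$. This proves (\ref{fb}) for $\beta+1$. With Lemma \ref{rec} $(a)$ it also gives $f_{\beta+1}=\co\cl f_\beta$ everywhere. Finally, each $f_\beta$, $\beta\geq1$, is Borel: it is continuous in $v$, and it equals the upper semicontinuous function $\co f$ except for countably many $e$.\\

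\noindent End of the proof of Theorem \ref{trans}. In both constructions Lemma \ref{exact} applies, so $R^\beta I_f=I_{f_\beta}$ for all countable $\beta$. By (\ref{fa}), or by (\ref{fb}) and Lemma \ref{rec} $(a)$, we have $f_{\alpha+1}=f_\alpha$, and $f_\beta\neq f_\alpha$ for $1\leq\beta<\alpha$. Also $f\neq f_\alpha$, since $f$ is not convex in $v$ at the leaves. Evaluating at constant functions, we get $R^\beta I_f\neq R^\alpha I_f=R^{\alpha+1}I_f$ for every $\beta<\alpha$. Hence $\ord I_f=\alpha$. $\Box$

\end{document}
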